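# Sample-efficient recovery of a graph from its graph state is equivalent to quantum matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\omega_Q$ be the exponent of matrix multiplication over $\mathbb F_2$ on a quantum computer. We show that recovering an $n$-vertex graph from $n^{1+o(1)}$ copies of its graph state has time exponent exactly $\omega_Q$. In this regime, no collective measurement is polynomially faster than Bell sampling followed by fast linear algebra on a quantum computer. The lower bound holds even for guessing 51% of the adjacency matrix of a uniformly random graph, and for counting the edges of a worst-case graph. If any number of copies is allowed, each costing time $n$ to read, these tasks have exponent 2 if and only if $\omega_Q=2$.

---

An unknown stabilizer state of $n$ qubits can be determined from $O(n)$ copies [1], and this is optimal by Holevo's theorem [2]. Montanaro [3] showed that it suffices to measure pairs of copies in the Bell basis. These measurements use only $O(n^2)$ gates in total. The slow step is the Gaussian elimination that follows, whose exponent is at most the classical matrix multiplication exponent $\omega<2.372$ [4]. The only lower bound on time given in [3] is the length of the output, $\Omega(n^2)$.

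One might hope that the elimination is only the price of measuring too early. Learning a linear Boolean function from random classical examples means solving a linear system, yet a layer of Hadamard gates reads the function directly from its phase state [5]. Graph states are phase states of quadratic functions. Could a collective measurement on $O(n)$ copies read off the graph in nearly quadratic time?

Related algorithms for graph states and quadratic functions appear in [6, 7]. Later work has sharpened the number of copies [8], studied limited quantum memory [9], and achieved $O(n)$ copies and $O(n^3)$ time with adaptive single-copy measurements [10]. We know of no previous result that addresses the gap between $n^2$ and $n^\omega$.

Let $\omega_Q$ be the infimum of all $\mu$ such that a bounded-error quantum algorithm multiplies $n\times n$ matrices over $\mathbb F_2$ in time $O(n^\mu)$. Then $2\le\omega_Q\le\omega$, and neither inequality is known to be strict. Given copies of an $n$-vertex graph state $|G\rangle$, consider two tasks which ask for much less than $G$.

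- *Prediction.* The graph $G$ is uniformly random. Output a graph which agrees with $G$ on an expected fraction at least $1/2+\eta$ of the vertex pairs, where $\eta>0$ is any fixed constant.
- *Counting.* For every $G$, output its number of edges with probability at least $2/3$.

Our result is the following. Time means circuit size, including the input qubits.

**Theorem 1.**

*(a) For every $\mu>\omega_Q$, Bell sampling recovers any $G$ with bounded error from $O(n)$ copies in time $O(n^\mu)$. More generally, it finds the row-reduced stabilizer generators of any stabilizer state, with their signs.*

*(b) Any algorithm for prediction or counting which uses $n^{1+o(1)}$ copies and time $O(n^\lambda)$ has $\lambda\ge\omega_Q$. Arbitrary collective measurements are allowed.*

*(c) With no restriction on the number of copies, prediction requires $\lambda\ge 2+(\omega_Q-2)^3/7$ and counting requires $\lambda\ge2+(\omega_Q-2)^2$.*

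Part (a) is the algorithm of [3] with a quantum multiplication routine substituted. Parts (b) and (c) are new and need no complexity assumption. They give superquadratic lower bounds exactly when $\omega_Q>2$, which is open.

Some condition on the output is needed. If one omits the elimination from [3] and measures the signs of all $2n$ sampled stabilizers, one obtains a redundant generating set in time $O(n^2)$. Theorem 1 concerns descriptions that expose the graph, such as an adjacency matrix, a phase polynomial or a row-reduced tableau. It does not cover an arbitrary generating set or preparation circuit.

The obvious reduction from matrix multiplication is circular: the natural way to prepare $n$ copies of a dense graph state already uses a matrix multiplication. We get around this by reusing the copies. A successful learner barely disturbs them, and cheap gates turn them into copies of other graph states whose adjacency matrices contain matrix products. One preparation therefore pays for many products. A fast learner then converts any nearly optimal multiplication algorithm into a strictly better one.

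Several ingredients are borrowed. Reusing a quantum state after an almost certain measurement is standard [11, 12]. Splitting matrices into blocks to amortise preprocessing is familiar from fine-grained complexity [13, 14]. Doney and Musco [15] observed that the Bernstein–Vazirani algorithm reduces matrix multiplication to computing $\operatorname{tr}(ABC)$. For random graphs we also use the random self-reduction of [16], and random low-rank shifts as in [17].

### Preliminaries

All matrices are over $\mathbb F_2$. An algorithm is a polynomial-time uniform family of circuits made of $H$, $T$, $T^\dagger$ and CNOT gates, with no geometric constraints. Its time is the number of gates plus the number of qubits, so $k$ copies of an $n$-qubit state cost at least $kn$. Classical processing and intermediate measurements can be performed coherently.

The notation $\widetilde O$ hides powers of $\log n$. Registers can be moved to data-dependent positions by a sorting network, at a cost of $\widetilde O(1)$ gates per qubit. Throughout, $\mu$ denotes a constant greater than $\omega_Q$.

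We identify a graph with its adjacency matrix, which is *alternating*, i.e. symmetric with zero diagonal. Write
$$q_G(x)=\sum_{i<j}G_{ij}x_ix_j,\qquad |G\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^n}(-1)^{q_G(x)}|x\rangle .$$

**Lemma 2.** *Let $|\phi_a\rangle$ be unit vectors indexed by strings $a$. Suppose that, for every $a$, a circuit $\mathcal U$ given $|a\rangle|\phi_a\rangle$ outputs $h(a)$ with probability at least $1-\epsilon$, using the first register only as a control. With one use each of $\mathcal U$ and $\mathcal U^\dagger$, any unit vector $\sum_a|a\rangle|\phi_a\rangle|\chi_a\rangle$ can be mapped to within distance $2\sqrt\epsilon$ of*
$$\sum_a|a\rangle|\phi_a\rangle|\chi_a\rangle|h(a)\rangle ,$$
*with all ancillas reset. If $h(a)$ is a bit, we can instead apply the phase $(-1)^{h(a)}$, with the same error.*

*Proof.* Apply $\mathcal U$, copy the output (or apply $Z$ to it), and apply $\mathcal U^\dagger$. For fixed $a$, the middle step acts as desired except on a component of norm at most $\sqrt\epsilon$. The error vectors for different $a$ are orthogonal. ∎

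We call this running the circuit *cleanly*. Note that $|\phi_a\rangle$ is handed back. If the correct answer is unique, bounded error can be reduced to $n^{-c}$, for any constant $c$, by majority voting over $O(\log n)$ copies of $|\phi_a\rangle$. Errors of successive unitaries add, so we may treat polynomially many such clean calls as exact.

**Lemma 3.** *Suppose registers hold a matrix $D$ and vectors $x_t,y_t$ for $t=1,\dots,K$, possibly in superposition. Let $Y$ have columns $y_t$. We can write the bits $x_t^TDy_t$ into fresh qubits, or apply the phase $\prod_t(-1)^{x_t^TDy_t}$, leaving no garbage. The cost is $\widetilde O(1)$ times that of computing $DY$.*

*Proof.* Compute $DY$, take the inner product of its $t$-th column with $x_t$ for each $t$, and use Lemma 2. ∎

Here $x_t$ and $y_t$ may be the same register. Taking $D$ strictly upper triangular, we can therefore toggle any set of edges among $m$ vertices, in $K$ copies of a graph state, in time
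$$\widetilde O\big(\lceil K/m\rceil\, m^\mu\big). \tag{1}$$
Preparing copies is the special case in which we start from the empty graph.

*Proof of Theorem 1(a).* By [3], Bell sampling on $4n+2$ copies gives $2n$ vectors in $\mathbb F_2^{2n}$ which span the unsigned stabilizer group, except with probability at most $2^{-n}$. We put them in reduced row echelon form, with the $X$ coordinates first, and measure each resulting generator on one further copy to find its sign. For a graph state the reduced form is $(I\,|\,G)$.

We recall the recursive elimination of [18], in a form suitable for circuits. Call a matrix *reduced* if the leading 1 of each nonzero row is the only 1 in its column. To *clear* a matrix $A$ by a reduced matrix $B$, add to each row of $A$ those rows of $B$ in whose leading columns it has a 1. The result is $A+A'B$, where $A'$ consists of columns of $A$ and zero columns. For $m\times 2n$ matrices this costs $\widetilde O((n/m)m^\mu)$.

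To reduce a matrix, reduce its top half, clear the bottom by the top, reduce the bottom, and clear the top by the bottom. The last step moves no leading 1. Summing over the levels of the recursion, $r=O(n)$ rows are reduced in time
$$\widetilde O(nr^{\mu-1}). \tag{2}$$
Finally we sort the rows. Since $\mu>\omega_Q$ was arbitrary, the logarithms can be absorbed. ∎

## Counting edges

We begin with the simpler reduction, and prove it for a stronger kind of input. A *quantum example* of $G$ is the state $2^{-n/2}\sum_x|x\rangle|q_G(x)\rangle$. A Hadamard gate on the last qubit, which we call the flag, turns it into
$$\tfrac1{\sqrt2}\big(|+\rangle^{\otimes n}|0\rangle+|G\rangle|1\rangle\big). \tag{3}$$
Measuring the flag gives $|G\rangle$ with probability $1/2$. An algorithm using copies can therefore be run on examples, with polylogarithmic overhead.

**Proposition 4.** *Suppose that edges can be counted from $\widetilde O(n^\kappa)$ quantum examples in time $\widetilde O(n^\lambda)$, where $\kappa\ge1$. Then $\lambda\ge2$ and*
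$$(\omega_Q-\lambda)(\omega_Q-2)\le(\kappa-1)(3-\omega_Q).$$

For an $n\times n$ matrix $P$, let $G_P$ be the bipartite graph with polynomial $x^TPy$.

**Lemma 5.** *Under the hypothesis of Proposition 4, $\operatorname{tr}(PQR)$ can be computed in time $\widetilde O(n^\lambda)$ from $\widetilde O(n^\kappa)$ quantum examples of each of $G_P$, $G_Q$ and $G_R$.*

*Proof.* The state $|G_P\rangle|G_Q\rangle|G_R\rangle$ has phase polynomial
$$x^TPy_1+y_2^TQy_3+y_4^TRz .$$
Add $y_1\cdot y_2+y_3\cdot y_4$ using $2n$ controlled-$Z$ gates, and then apply Hadamard gates to the four $y$ registers. The amplitude of $(x,u_1,\dots,u_4,z)$ becomes
$$2^{-5n}\sum_{y_1,\dots,y_4}(-1)^{y_1\cdot(P^Tx+y_2+u_1)+y_4\cdot(Rz+y_3+u_4)+y_2^TQy_3+u_2\cdot y_2+u_3\cdot y_3}.$$
The sums over $y_1$ and $y_4$ force $y_2=P^Tx+u_1$ and $y_3=Rz+u_4$. The amplitude is thus $2^{-3n}(-1)^q$, where
$$q=(P^Tx+u_1)^TQ(Rz+u_4)+u_2\cdot(P^Tx+u_1)+u_3\cdot(Rz+u_4).$$
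This is bilinear in $(x,u_1,u_3)$ and $(z,u_2,u_4)$. So we have a graph state $|G\rangle$ on $6n$ vertices, and the block of $G$ between $x$ and $z$ is $PQR$.

Another $n$ gates toggle the pairs $\{x_i,z_i\}$, giving a graph $G'$. If $PQR$ has $t$ ones on its diagonal, then $G'$ has $n-2t$ more edges than $G$. The two edge counts therefore determine $\operatorname{tr}(PQR)=t\bmod 2$.

To obtain examples of $G$ or $G'$, take one example of each of $G_P,G_Q,G_R$ in the form (3). Add the first flag to the other two, and measure those two. With probability $1/4$ both are zero, leaving the state (3) for the disjoint union of the three graphs. Now apply the $O(n)$ gates above, controlled on the remaining flag. We collect the successful attempts and run the counting algorithm. ∎

Algorithm 1 uses this to multiply $N\times N$ matrices, where $N=sn$. We regard each such matrix as an $s\times s$ array of $n\times n$ blocks.

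> **Algorithm 1 (Multiplying $A$ and $B$ by counting edges).**
>
> 1. Create a uniform superposition over all $N\times N$ matrices $C$.
> 2. For each of the $3s^2$ blocks $P$ of $A$, $B$ and $C$, prepare $K=\widetilde O(n^\kappa)$ examples of $G_P$ using Lemma 3.
> 3. For each $i,j,l\in[s]$, run Lemma 5 cleanly on the examples for $A_{ij}$, $B_{jl}$ and $C_{li}$, applying the phase $(-1)^{\operatorname{tr}(A_{ij}B_{jl}C_{li})}$.
> 4. Undo step 2.
> 5. Apply Hadamard gates to the register $C$, measure it, and output the transpose.

*Proof of Proposition 4.* Suppose the counting algorithm uses $k$ examples. By counting cleanly before and after toggling each possible edge, we learn all of $G$ from $O(k\log n)$ examples. Holevo's theorem gives $kn=\Omega(n^2/\log n)$, so $\lambda\ge2$.

Now consider Algorithm 1. By Lemma 2 with $a=(A,B,C)$, every call in step 3 hands its examples back. The phases multiply to $(-1)^{\operatorname{tr}(ABC)}$. After step 4 the register $C$ is therefore in the state
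$$2^{-N^2/2}\sum_C(-1)^{\sum_{u,v}(AB)_{uv}C_{vu}}|C\rangle ,$$
and step 5 outputs $AB$. The running time is
$$\widetilde O\big(s^2n^{\kappa-1+\mu}+s^3n^\lambda\big).$$

The claimed inequality is trivial if $\lambda\ge\omega_Q$. Otherwise take $s=\lceil n^\sigma\rceil$ with $\sigma=\kappa-1+\mu-\lambda>0$, which balances the two terms. Other matrix sizes are handled by padding. The definition of $\omega_Q$ gives $\omega_Q(1+\sigma)\le3\sigma+\lambda$. Letting $\mu\to\omega_Q$, we obtain
$$\omega_Q-\lambda\le(\kappa-1+\omega_Q-\lambda)(3-\omega_Q),$$
which rearranges to the claim. ∎

With $n^{1+o(1)}$ copies we may let $\kappa\to1$. Then either $\lambda\ge\omega_Q$ or $\omega_Q=2\le\lambda$. In general an algorithm has at most $O(n^{\lambda-1})$ copies, and substituting $\kappa=\lambda-1$ gives $(\omega_Q-2)^2\le\lambda-2$. This proves Theorem 1(b) and (c) for counting.

## Predicting the edges of a random graph

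The graphs in Lemma 5 are far from random, and an average-case algorithm could fail on all of them. We now give a reduction in which the distribution of every graph shown to the learner is at most a constant times the uniform distribution.

**Proposition 6.** *Suppose that prediction can be solved from $O(n^\kappa)$ copies in time $O(n^\lambda)$, where $\kappa\ge1$. Then*
$$(\omega_Q-\lambda)(\omega_Q-2)^2\le6(\kappa-1).$$

Here $\lambda\ge2$ because of the length of the output. The first step is to make the predictor reliable enough to be run cleanly.

**Lemma 7.** *Under the hypothesis of Proposition 6, for every constant $c$ there is an algorithm using $\widetilde O(n^\kappa)$ copies and time $\widetilde O(n^\lambda)$ which outputs $G$ except with probability $n^{-c}$, averaged over uniformly random $G$.*

*Proof.* Relabel the vertices at random before running the predictor, and undo the relabelling in its output. Let $p_e(G)$ be the probability that the pair $e$ is then predicted correctly. For every $e$ we have $\mathbb E_G\,p_e(G)\ge1/2+\eta$. The negligible error in sampling a permutation can be absorbed into $\eta$.

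Let $\Delta=\sum_{i=1}^t(a_ib_i^T+b_ia_i^T)$, with all the vectors independent and uniform. We can map $|G\rangle$ to $|G+\Delta\rangle$ using $O(tn)$ gates, because the graph $ab^T+ba^T$ has polynomial $(a\cdot x)(b\cdot x)+\sum_ja_jb_jx_j$. Predicting $G+\Delta$ and subtracting $\Delta$ gets $e$ right with probability $\bar p_e(G)=\mathbb E_\Delta\,p_e(G+\Delta)$.

The characters of the additive group of graphs are $\chi_E(G)=(-1)^{\sum_{i<j}E_{ij}G_{ij}}$, with $E$ alternating. For $E\ne0$,
$$\mathbb E\,\chi_E(\Delta)=\Big(\mathbb E_{a,b}(-1)^{a^TEb}\Big)^t=2^{-t\operatorname{rank}E}\le4^{-t}.$$
So $\bar p_e$ has the same mean as $p_e$, and has variance at most $16^{-t}$ by Parseval's identity. By Chebyshev's inequality, all but a fraction $4n^216^{-t}/\eta^2$ of graphs satisfy $\bar p_e(G)\ge(1+\eta)/2$ for every $e$. Take $t=O(\log n)$ sufficiently large, and output the entrywise majority of $O(\log n)$ independent runs. ∎

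Products will be created by *pivoting*, a standard local Clifford operation on graph states [19].

**Lemma 8.** *Let $S$ be the last $2r$ vertices of an $n$-vertex graph $G$. Suppose that its block on $S$ is invertible, and write*
$$G=\begin{pmatrix}G_0&E\\E^T&V^{-1}\end{pmatrix},\qquad G^S=\begin{pmatrix}G_0+EVE^T&EV\\VE^T&V\end{pmatrix}.$$
*Given $E$ and $V$, we can turn $K$ copies of $|G\rangle$ into $K$ copies of $|G^S\rangle$, up to a global sign, in time $\widetilde O(Kn+nr^{\mu-1})$.*

*Proof.* Let $p$ be the polynomial of the graph $V^{-1}$, so that $q_G(x,u)=q_{G_0}(x)+x^TEu+p(u)$. Since $p(u+Vb)=p(u)+p(Vb)+u\cdot b$,
$$\sum_u(-1)^{p(u)+u\cdot b}=(-1)^{p(Vb)}\sum_u(-1)^{p(u)}.$$
Up to a global sign, Hadamard gates on $S$ therefore produce the state with phase polynomial $q_{G_0}(x)+p(V(E^Tx+y))$.

The degree-2 terms of this polynomial are those of $G^S$. Its linear coefficients are the values of $p$ on the columns of $V(E^T\,|\,I)$. We compute these using one inversion, by (2), and $O(n/r)$ multiplications of size $2r$. We then cancel them with $Z$ gates on each copy. ∎

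The block $V$ must be random, whereas the product we want has a fixed middle factor. We will write that factor as a sum of two random ones. Let $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, of size $2r$.

**Lemma 9.** *If $r$ is large enough and $W$ is a uniformly random alternating $2r\times2r$ matrix, then $W$ and $W+J$ are both invertible with probability at least $1/8$.*

*Proof.* Let $\theta$ be this probability, and let $f$ be the indicator of invertibility. Its mean is $p=\prod_{i=1}^r(1-2^{1-2i})>0.4$. Every invertible alternating matrix is congruent to $J$, so
$$p\,\theta=\mathbb E_{W,W'}f(W)f(W')f(W+W')=\sum_E\hat f(E)^3\ge p^3-p\max_{E\ne0}|\hat f(E)|.$$
The function $f$ is invariant under congruence, and hence so is $\hat f$. The congruence class of any $E\neq0$ has at least $2^{2r-1}-1$ members, since the first row can be made any nonzero vector beginning with 0. Parseval's identity now gives $|\hat f(E)|^2\le1/(2^{2r-1}-1)$. Thus $\theta\ge0.16-o(1)$. ∎

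Fix $n,r,s$ with $sr=O(n)$. We work with graphs whose vertices are divided into a set $X$ of size $2n$ and sets $U_1,\dots,U_s,U_1',\dots,U_s'$ of size $r$. Algorithm 2 is supplied with a uniformly random graph $\Gamma$ on these vertices, together with $K=\widetilde O(n^\kappa)$ copies of $|\Gamma\rangle$. Its inputs are $2n\times r$ matrices $F_1,\dots,F_s,F_1',\dots,F_s'$.

> **Algorithm 2 (Many products from one set of copies).**
>
> 1. Toggle edges so that, for every $i$, the block between $X$ and $U_i$ is $F_i$ and the block between $X$ and $U_i'$ is $F_i'$.
> 2. By rejection sampling, choose $W$ uniformly among the alternating matrices for which $W$ and $W+J$ are invertible.
> 3. For each $i,j\in[s]$ and each $V\in\{W,W+J\}$:
>    - (a) Toggle edges within $S=U_i\cup U_j'$ so that this block is $V^{-1}$.
>    - (b) Pivot on $S$ using Lemma 8.
>    - (c) Run Lemma 7 cleanly and record the $X\times X$ block of its answer.
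>    - (d) Undo (b) and (a).
> 4. Undo step 1. For each $i,j$, output the sum of the two recorded blocks.

If the learner answers correctly, Lemma 8 shows that the output for $(i,j)$ is
$$(F_i\,|\,F_j')\,J\,(F_i\,|\,F_j')^T=F_iF_j'^{\,T}+F_j'F_i^T. \tag{4}$$

Suppose first that the inputs are uniformly random and independent of $\Gamma$. After step 3(a), the pair $(G_0,E)$ of Lemma 8 is uniform and independent of $V$. For each invertible $V$, the map $(G_0,E)\mapsto(G_0+EVE^T,EV)$ is a bijection. By Lemma 9, each graph therefore appears in step 3(c) with at most 8 times its uniform probability.

Lemmas 2 and 7 now bound the expected error of each call by $O(n^{-c/2})$. These errors add. For large enough $c$, polynomially many runs of Algorithm 2 can thus share the same copies of $|\Gamma\rangle$, and all their outputs are correct with probability $1-o(1)$. No independence between the runs is needed.

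Arbitrary inputs take four runs. Write each of the tuples $(F_i)$ and $(F_j')$, independently, as the sum of two individually uniform tuples, and use the bilinearity of (4). In particular, for $n\times r$ matrices $A_i$ and $B_j$, we may take
$$F_i=\begin{pmatrix}A_i\\0\end{pmatrix},\qquad F_j'=\begin{pmatrix}0\\B_j\end{pmatrix}.$$
The upper right block of (4) is then $A_iB_j^T$. So four runs multiply an arbitrary $sn\times r$ matrix by an arbitrary $r\times sn$ matrix.

*Proof of Proposition 6.* Put $w=\omega_Q-2$, $g=\omega_Q-\lambda$ and $\alpha=\kappa-1$. Suppose for a contradiction that $6\alpha<gw^2$. Then $0<g\le w<1$. Set
$$\delta=g/2,\qquad\rho=1-\delta,\qquad\sigma=gw/6,$$
so that $\alpha<\sigma w$ and $\sigma<\rho$. Define
$$\gamma=\frac{\alpha+\mu}{1+\sigma},\qquad \beta=\frac{(3+\rho)\sigma+\max\{\lambda,\ \kappa+\rho(\mu-1)\}}{1+\sigma}.$$
We can choose $\mu>\omega_Q$ so that
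$$\gamma<\omega_Q,\qquad\beta<\omega_Q-\delta. \tag{5}$$
To see this, it suffices to check both strict inequalities at $\mu=\omega_Q$. The first follows from $\alpha<\sigma$. The second is equivalent to the two conditions
$$(4-\omega_Q)\sigma+\delta<g,\qquad(4-\omega_Q)\sigma+\alpha<\delta w .$$
These hold because $4-\omega_Q<2$, $2\sigma<g/2$, $\alpha<\sigma$ and $\delta w=3\sigma$.

A *thin product of size $n$* is the product of an $n\times\lceil n^\rho\rceil$ matrix and a $\lceil n^\rho\rceil\times n$ matrix. Call an exponent $f$ *feasible* if thin products of size $n$ can be computed with bounded error in time $\widetilde O(n^f)$, given a pure advice state which is independent of the input and can be prepared in time $\widetilde O(n^\gamma)$. By Lemma 2, $O(\log n)$ copies of the advice serve for polynomially many products, even in superposition. The exponent 3 is feasible without advice.

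We claim that if $f$ is feasible, then so is
$$f'=\max\Big\{\beta,\ \frac{f+(1+\rho)\sigma+\alpha}{1+\sigma}\Big\}. \tag{6}$$
Given a thin product of size $N$, let $n=\lceil N^{1/(1+\sigma)}\rceil$, $s=\lceil n^\sigma\rceil$ and $r=\lceil n^\rho/s\rceil$. Pad the outer dimensions to $sn$ and cut the inner dimension into pieces of length $r$. This reduces the product to $O(s^{1+\rho})$ runs of Algorithm 2.

The new advice has two parts. The first is $O(\log n)$ copies of the old advice for size $n$. The second is the uniform superposition over descriptions of $\Gamma$, each accompanied by $K$ copies of its graph state, as prepared by Lemma 3. Measuring the description supplies what Algorithm 2 needs. By (1), the preparation time is $\widetilde O(n^\gamma+n^{\alpha+\mu})=\widetilde O(N^\gamma)$.

It remains to bound the cost of one run.

- By Lemma 3, toggling the edges in step 1 and restoring them in step 4 requires multiplying a $2n\times2sr$ matrix by a $2sr\times K$ matrix. Since $sr=O(n^\rho)$, this consists of $\widetilde O(n^\alpha)$ thin products of size $n$. Using the old algorithm and its advice, the cost is $\widetilde O(n^{\alpha+f})$.
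- By (1) and Lemmas 7 and 8, each of the $2s^2$ iterations of step 3 costs $\widetilde O(n^\lambda+n^\kappa r^{\mu-1})$. Here we use that $Kn$ is at most the learner's running time.
- Step 2 and the remaining additions cost no more than step 3.

As $r=O(n^\rho)$, the total time is
$$\widetilde O\Big(s^{1+\rho}n^{\alpha+f}+s^{3+\rho}\big(n^\lambda+n^{\kappa+\rho(\mu-1)}\big)\Big)=\widetilde O(N^{f'}),$$
which proves the claim.

The second expression in (6) is a contraction in $f$, with fixed point
$$1+\rho+\alpha/\sigma<2-\delta+w=\omega_Q-\delta .$$
Together with (5), this shows that finitely many applications of (6) give a feasible $f<\omega_Q-\delta$. A square product of size $n$ is a sum of $O(n^\delta)$ thin products. Preparing the advice once and reusing it, we compute the square product in time $\widetilde O(n^\gamma+n^{\delta+f})$. Both exponents are below $\omega_Q$, a contradiction. ∎

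Letting $\kappa\to1$ proves Theorem 1(b) for prediction. Taking $\kappa=\lambda-1$ gives $w^3\le(6+w^2)(\lambda-2)\le7(\lambda-2)$. This completes the proof of Theorem 1.

The bound in Theorem 1(b) also holds for learners that output any generating set in row echelon form, reduced or not. For a graph state this has the form $(L\,|\,LG)$ with $L$ unit upper triangular, so reducing its last $r$ rows gives the last $r$ rows of $G$. Do this cleanly for $\lceil n/r\rceil$ orderings of the vertices. By (2), we recover $G$ in time $\widetilde O(n^{\lambda+1}/r+n^2r^{\mu-2})$, with a logarithmic increase in copies. If $2\le\lambda<\omega_Q$, the choice $r=\lceil n^{1-(\omega_Q-\lambda)/2}\rceil$, with $\mu$ close to $\omega_Q$, would contradict Theorem 1(b).

Finally, consider Rötteler's problem of learning the coefficients of a quadratic function $h:\mathbb F_2^n\to\mathbb F_2$ [7]. With quantum queries, applying the Bernstein–Vazirani algorithm to each derivative $h(x)+h(x+e_i)$ solves it with $O(n)$ queries and $O(n^2)$ other gates [20]. With $n^{1+o(1)}$ uniform quantum examples, Proposition 4 and Theorem 1(a) show that its time exponent is exactly $\omega_Q$. With any number of examples, the exponent is at least $2+(\omega_Q-2)^2$. Queries are therefore polynomially faster than examples for this problem if and only if $\omega_Q>2$.
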